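# NEAR-BAYES ESTIMATION AND ISOLATION IN POLYNOMIAL TIME FOR REDUNDANT LINEAR GAUSSIAN NETWORKS WITH RARE ANOMALIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each of $n$ sensors may switch to a known anomalous model, the optimal estimator averages over $2^n$ hypotheses. This paper shows that this average can be approximated in polynomial time for a large class of linear Gaussian networks. An anomaly may change a sensor's measurement matrix, add an offset, and increase its noise. We assume that the anomalous matrices carry at most $\Gamma^2$ times the information of the nominal network. We also assume either that removing logarithmically many sensors reduces that information by a factor of at most $\Gamma^2$, or that each anomaly has power at most $\Gamma^2$. Anomalies occur independently, with probability at most a fixed inverse power of $k\Gamma\log N$, where $k$ is the number of readings per sensor and $N$ bounds the problem size. For data drawn from this model, an annealed block sampler reproduces the posterior law of the anomalous set within expected total variation $N^{-12}$. Its isolation error is within $1/N$ of the optimum. If the anomaly power is at most $N$, its error covariance is at most $1+1/N$ times the optimum.

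***Index Terms*—** Anomaly isolation, parameter estimation, posterior sampling, computational complexity.

## 1. INTRODUCTION

### 1.1. Overview

A fusion center (FC) estimates $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma\succ0$, from $n$ sensors that report $k$ readings each. Sensor $i$ has a nominal output and an anomalous output,

$$Z_i^0=H_iX+W_i^0,\qquad Z_i^1=\bar H_iX+b_i+W_i^1, \tag{1}$$

where $W_i^0\sim\mathcal N(0,I_k)$ and $W_i^1\sim\mathcal N(0,R_i)$ with $R_i\succeq I_k$. The sensor belongs to the anomalous set $S$ with probability $\epsilon_i$. These events, the noises and $X$ are mutually independent. The FC knows the model. It receives $Y_i=Z_i^1$ if $i\in S$ and $Y_i=Z_i^0$ otherwise.

Model (1) covers biases and excess noise. It also covers faults whose effect depends on $X$, such as gain errors, reversed polarity and miswired channels. The optimal rules weigh all possible sets $S$. We ask whether a scalable rule has to give up any of their performance.

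### 1.2. Relevant Studies

Sihag and Tajer [1] study this problem for general sensor models, building on the joint detection and estimation theory of [2]. Because their optimal rule has exponential complexity, they propose a scalable scheme based on sensor-level likelihood ratios and local estimates. In their two-sensor study it raises the estimation cost by roughly 10 to 17 percent, and they give no general bound on the loss. The exponential mixture already appears in Bayesian outlier analysis [3]. Convex estimators for corrupted measurements [4, 5] have error bounds under isometry or spreadness conditions, but they do not compute the posterior.

When $\bar H_i=H_i$, integrating out $X$ gives a spike-and-slab regression. Provable samplers for that problem are developed in [6–9]. The posterior in [6] concentrates on a single support. The sampler in [7] requires a bound on the spectral width of the Gram matrix. The sampler in [8] works at every noise level, using random designs that are nearly isometric on sets as large as the support; see also [9]. These results do not cover anomalies that depend on $X$. On the other hand, [8] allows severe undersampling, which our conditions exclude.

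Several ideas in our proof come from the sampling literature. Annealing under weak Poincaré inequalities is developed in [10]. Such inequalities are derived from disagreements between equilibrium configurations in [11], for spin systems on graphs. An interaction is split into a sparse part and a part of small norm in [12]. The fact that a posterior sample is as sparse as the truth is used in [8]. Lemma 2 below adapts the Gaussian decomposition of [13].

### 1.3. Contributions

Under the conditions of Section 2, and for anomaly probabilities at most $(C_0k\Gamma\log N)^{-64}$ with $C_0$ an absolute constant, we give a polynomial-time posterior sampler (Theorem 1). It yields nearly optimal detection and isolation, and nearly optimal estimation when the anomaly power is at most $N$ (Theorem 2).

Suppose that $k$ and $\Gamma$ are polylogarithmic and $N$ is polynomial in $n$. The result then handles $n/\operatorname{polylog}n$ simultaneous anomalies, although redundancy is required only against the loss of $\log N$ sensors. The matrices are deterministic and need not be incoherent. To our knowledge, no earlier sampler has such a guarantee, even when $\bar H_i=H_i$.

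## 2. PARAMETER ESTIMATION MODEL

Let $H$ and $\bar H$ stack the matrices $H_i$ and $\bar H_i$, and let $R=\operatorname{diag}(R_i)$. A subscript $A\subseteq\{1,\dots,n\}$ selects all coordinates of the sensors in $A$. Matrix norms are operator norms, and logarithms are natural. The nominal information matrix and the anomaly power are

$$\Omega\triangleq\Sigma^{-1}+H^\top H,\qquad L\triangleq\max_i\mathbb E\|Z_i^1-Z_i^0\|^2\ge 2k .$$

Fix $\Gamma\ge1$ and an integer $N\ge\max\{10,\,nk,\,p,\,\Gamma^2,\,\log L\}$. We assume condition (A), together with either (B) or (B′).

- **(A)** $\bar H^\top\bar H\preceq\Gamma^2\Omega$.
- **(B)** $\Omega-H_A^\top H_A\succeq\Gamma^{-2}\Omega$ whenever $|A|\le\log N$.
- **(B′)** $L\le\Gamma^2$.

Condition (A) holds for additive anomalies, for permuted channels, and for gain errors $\bar H_i=c_iH_i$ with $|c_i|\le\Gamma$. Condition (B) allows exponentially large anomalies. Condition (B′) places no restriction on $H$.

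These conditions survive the addition of noise. For $\tau\ge1$, add independent $\mathcal N(0,(\tau-1)I)$ noise to $Y$ and divide by $\sqrt\tau$. The result follows a model of the form (1), which we call the *network at level $\tau$*. Its matrices are $H/\sqrt\tau$ and $\bar H/\sqrt\tau$, its information matrix is at least $\Omega/\tau$, and its anomaly power is $(L+2k(\tau-1))/\tau\le L$. Since (B) reads $H_A^\top H_A\preceq(1-\Gamma^{-2})\Omega$, each of the three conditions is inherited with the same $\Gamma$.

Running times count exact real operations, including elementary functions and draws of uniform and Gaussian variables.

## 3. OPTIMAL DECISION RULES

Let $f_A$ be the Gaussian density of $Y$ given $S=A$. The posterior law of $S$ is

$$\mu_Y(A)\propto\mathbb P(S=A)\,f_A(Y). \tag{2}$$

The isolation error probability is minimized by a mode of $\mu_Y$. We denote its minimum by $\mathsf P^*$. The optimal estimator and its error covariance are

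$$X^*\triangleq\sum_A\mu_Y(A)\,\mathbb E[X\mid Y,S=A],\qquad \mathsf C^*\triangleq\mathbb E\big[(X^*-X)(X^*-X)^\top\big].$$

These Bayes criteria are our benchmarks; we do not treat the constrained minimax criterion of [1]. Each unnormalized weight in (2) is easy to evaluate. The difficulty lies in their number.

## 4. SCALABLE DECISION RULES

### 4.1. Sampling the Anomalous Set

Put $G\triangleq R^{-1/2}\bar H$ and define

$$J\triangleq I-H\Omega^{-1}H^\top,\quad B\triangleq G\Omega^{-1}H^\top,\quad D\triangleq I+G\Omega^{-1}G^\top,\quad \Phi\triangleq\begin{bmatrix}J&B^\top\\ B&D\end{bmatrix}.$$

With $\tilde Z^1\triangleq R^{-1/2}(Z^1-b)$, Gaussian conditioning gives

$$Z^0\sim\mathcal N(0,J^{-1}),\qquad \tilde Z^1\mid Z^0\sim\mathcal N(BZ^0,D). \tag{3}$$

We have $\|J\|\le1$. Condition (A) gives $\|B\|\le\Gamma$ and $I\preceq D\preceq2\Gamma^2I$, so $\|\Phi\|\le3\Gamma^2$. We regard $\Phi$ as an $n\times n$ array of $2k\times2k$ blocks $\Phi_{ij}$.

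For a sufficiently large absolute constant $C_0$, set

$$\Lambda\triangleq C_0k\Gamma\log N,\quad \theta\triangleq\Lambda^{-12},\quad \eta\triangleq\Lambda^{-13},\quad \alpha\triangleq N^{-160},\quad s\triangleq\Big\lceil\frac{161\log N}{\log\Lambda}\Big\rceil\le\log N .$$

Let the graph $\mathcal G$ join distinct sensors $i,j$ when $\|\Phi_{ij}\|>\eta$. Since

$$\sum_j\|\Phi_{ij}\|_F^2\le18k\Gamma^4, \tag{4}$$

its degrees are at most $18k\Gamma^4/\eta^2\le\Lambda^{30}$. By the standard count of connected sets, $\mathcal G$ has at most $n(e\Lambda^{30})^{\ell}$ connected sets of size $\ell$. Let $\mathcal V$ consist of the nonempty connected sets of size at most $s$. As $\Lambda^s\le\Lambda N^{161}$, this family has size $N^{O(1)}$ and can be listed in that time.

A *block update* picks $V\in\mathcal V$ uniformly and redraws $S\cap V$ from (2), keeping $S\setminus V$ fixed. It evaluates at most $2^s\le N$ weights.

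**The sampler.** Let $\tau_j\triangleq(1+\frac1{8nk})^{m-j}$ for $0\le j\le m$, where $m$ is the least integer for which $\tau_0\ge1+nLN^{26}$. Then $m\le N^4$.

1. Set $Y^{(m)}=Y$. For $j=m-1,\dots,0$, form $Y^{(j)}$ by adding independent $\mathcal N(0,(\tau_j-\tau_{j+1})I)$ noise to $Y^{(j+1)}$.
2. Draw an initial set from the prior.
3. For $j=1,\dots,m$, run $|\mathcal V|/\alpha$ block updates for the network at level $\tau_j$ with data $Y^{(j)}/\sqrt{\tau_j}$. The family $\mathcal V$ is recomputed at each level.
4. Output the current set.

**Theorem 1.** *Assume (A), either (B) or (B′), and $\epsilon_i\le\Lambda^{-64}$ for all $i$. The sampler uses $N^{O(1)}$ operations, with an absolute exponent. If $Y$ is drawn from the model, the law $\nu_Y$ of the output satisfies*

$$\mathbb E\,\mathsf{TV}(\nu_Y,\mu_Y)\le N^{-12}.$$

The proof is given in Section 5.

### 4.2. Detection, Isolation, and Estimation

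Run the sampler $N^{12}$ times independently on $Y$, obtaining sets $S_1,S_2,\dots$. Let $\hat S$ be a most frequent one. For each $S_j$, draw $X_j$ from the Gaussian law of $X$ given $Y$ and $S=S_j$. Put $\Xi_j\triangleq\Omega^{1/2}(X_j-\Omega^{-1}H^\top Y)$, and let $\hat\Xi$ be the average of $\Xi_j\mathbf 1\{\|\Xi_j\|\le N^4\}$. The estimate is

$$\hat X\triangleq\Omega^{-1}H^\top Y+\Omega^{-1/2}\hat\Xi .$$

**Theorem 2.** *Under the assumptions of Theorem 1, these polynomial-time rules have the following properties.*

1. *The sample frequency of any event concerning $S$, such as $\{S\ne\emptyset\}$ or $\{i\in S\}$, estimates its posterior probability with mean absolute error at most $1/N$.*
2. $\mathbb P(\hat S\ne S)\le\mathsf P^*+1/N$.
3. *If also $L\le N$, then $\mathbb E[(\hat X-X)(\hat X-X)^\top]\preceq(1+1/N)\,\mathsf C^*$.*

*Proof.* The error in part 1 is at most $N^{-6}+N^{-12}$.

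The empirical law $\hat\nu$ satisfies $\mathbb E\sum_A(\hat\nu(A)-\nu_Y(A))^2\le N^{-12}$. Hence $\mathbb E\max_A|\hat\nu(A)-\mu_Y(A)|\le N^{-6}+N^{-12}$. The excess isolation error is at most twice this amount, which proves part 2.

For part 3, write

$$\Xi\triangleq\Omega^{1/2}(X-\Omega^{-1}H^\top Y)=\xi-\Omega^{-1/2}H^\top(Y-Z^0),$$

where $\xi\triangleq\Omega^{1/2}(X-\Omega^{-1}H^\top Z^0)\sim\mathcal N(0,I_p)$. Thus $\|\Xi\|\le\|\xi\|+\|Z^1-Z^0\|$, and $\mathbb E\|\Xi\|^4\le24(p^2+n^2L^2)\le25N^4$.

The difference $\hat\Xi-\mathbb E[\Xi\mid Y]$ is the sum of a sampling error, a bias from using $\nu_Y$, and a truncation bias. Their mean squared norms are at most $N^{-4}$, $4N^{-4}$ and $25N^{-4}$. By orthogonality, the error covariance of $\hat X$ is at most $\mathsf C^*+90N^{-4}\Omega^{-1}$. Finally, (A) gives

$$\mathsf C^*\succeq\mathbb E\operatorname{Cov}(X\mid Y,S)\succeq(\Omega+\bar H^\top\bar H)^{-1}\succeq\Omega^{-1}/(N+1),$$

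and $90(N+1)N^{-4}\le1/N$ for $N\ge10$. ∎

## 5. PROOF OF THEOREM 1

Sections 5.1–5.4 concern one network satisfying the assumptions, so they apply at every level. The letter $C$ denotes absolute constants that do not depend on $C_0$.

Write $Z_i\triangleq(Z_i^0,\tilde Z_i^1)\in\mathbb R^{2k}$ for both outputs of sensor $i$, of which only one is observed. Given $Y$, let $(S',X',Z')$ be an independent draw from the posterior of $(S,X,Z)$. Unconditionally, both triples follow the law of the model. Put $U\triangleq S\cup S'$. We will show that exchanging the two triples sensor by sensor on $U$ gives a weakly coupled system of small blocks.

### 5.1. Geometry of the Two Anomalous Sets

For a matrix indexed by $U\times U$, the superscript $\flat$ deletes all blocks that join different connected components of $\mathcal G[U]$. This operation does not increase the norm. Call $U$ *scattered* if all its components have at most $s$ sensors and $\|\Phi_{UU}-\Phi_{UU}^\flat\|\le\theta$.

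We use two published results.

- *Spread sets* [14]. Let $\mathcal F$ be an increasing family of subsets of $\{1,\dots,n\}$. Suppose that a random member of $\mathcal F$ contains each fixed set $A$ with probability at most $q^{|A|}$. Then a set that includes each element independently with probability $\delta\ge Cq\log(2n)$ lies in $\mathcal F$ with probability at least $1/2$.
- *Matrix Chernoff bound* [15, Theorem 5.1.1]. Independent positive semidefinite $d\times d$ matrices $Q_i$ of norm at most $a$ satisfy $\mathbb E\|\sum_i Q_i\|\le2\|\sum_i\mathbb EQ_i\|+a\log d$.

**Lemma 1.** *The set $U$ is scattered with probability at least $1-2\alpha$.*

*Proof.* If $A\subseteq U$, then $A$ splits into a subset of $S$ and a subset of $S'$, one of which has at least $|A|/2$ elements. Both $S$ and $S'$ follow the prior. Summing over the splits gives

$$\mathbb P(A\subseteq U)\le q^{|A|},\qquad q\triangleq2\Lambda^{-32}. \tag{5}$$

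So $U$ contains a connected set of size $s+1$ with probability at most $n(e\Lambda^{30}q)^{s+1}\le N\Lambda^{-s}\le\alpha$.

Form $\Theta$ from $\Phi$ by deleting the diagonal blocks and the blocks on edges of $\mathcal G$. Its blocks have norm at most $\eta$, and its block columns have norm at most $3\Gamma^2$. Bounding the block row sums of $\Phi-\Theta$ by (4) gives

$$\|\Theta\|\le6\Gamma^2+18k\Gamma^4/\eta\le\Lambda^{17}.$$

We have $\Phi_{UU}-\Phi_{UU}^\flat=\Theta_{UU}-\Theta_{UU}^\flat$. It therefore suffices to prove $\mathbb P(U\in\mathcal F)\le\alpha$ for the increasing family $\mathcal F\triangleq\{A:\|\Theta_{AA}\|>\theta/2\}$.

Suppose otherwise, and let $\mathbb P'$ be the law conditioned on $U\in\mathcal F$. Choose a maximal set $A_0$, possibly empty, with $\mathbb P'(A_0\subseteq U)\ge(2q)^{|A_0|}$. By (5), $|A_0|\le\log_2(1/\alpha)\le C\log N$. By maximality, every $A$ satisfies

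$$\mathbb P'(A\subseteq U\setminus A_0\mid A_0\subseteq U)\le(2q)^{|A|}.$$

Let $T$ include each sensor independently with probability $\delta\triangleq\Lambda^{-31}$. The spread-set theorem, applied to $\{A:A\cup A_0\in\mathcal F\}$, gives

$$\mathbb E\|\Theta_{T\cup A_0,\,T\cup A_0}\|\ge\theta/4. \tag{6}$$

We now bound this expectation from above. Split the sensors into two classes by fair coins. Since $\Theta$ has zero diagonal blocks, $\Theta_{TT}$ is four times the average of its restriction to rows in the first class and columns in the second. Hence $\mathbb E\|\Theta_{TT}\|\le4\,\mathbb E\|\Theta_{TT'}\|$, where $T'$ is an independent copy of $T$. With $\ell\triangleq\log(2nk)$, the matrix Chernoff bound gives

$$\begin{aligned}
\mathbb E\big[\|\Theta_{TT'}\|^2\mid T'\big]&\le2\delta\|\Theta_{\cdot T'}\|^2+\ell\max_i\|\Theta_{iT'}\|^2,\\
\mathbb E\|\Theta_{\cdot T'}\|^2&\le2\delta\|\Theta\|^2+9\Gamma^4\ell,\\
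\mathbb E\max_i\|\Theta_{iT'}\|^2&\le18\delta\Gamma^4+\eta^2\ell .
\end{aligned}$$

The last line uses the block diagonal summands $\mathbf 1\{j\in T'\}\bigoplus_i\Theta_{ij}\Theta_{ij}^\top$. In addition, $\|\Theta_{A_0A_0}\|\le\eta|A_0|$, and (4) gives $\mathbb E\|\Theta_{TA_0}\|_F^2\le18\delta k\Gamma^4|A_0|$. The left side of (6) is therefore at most

$$C\big(\delta\|\Theta\|+\Gamma^2\sqrt{\delta k\log N}+\eta\log N\big)\le C\theta/C_0 .$$

For large $C_0$ this contradicts (6). ∎

### 5.2. Exchanging Sensors Between the Two Draws

**Lemma 2.** *Let $\sigma=(\sigma_V)$ be a finite collection of finite-valued blocks. Let $x=(x_V)$, where $x_V$ is a function of $\sigma_V$ and $\|x_V\|\le r$. Suppose that $\sigma$ has law proportional to*

$$\exp(\tfrac12x^\top Fx)\prod_V\rho_V(\sigma_V),$$

*with $F$ symmetric and $\|F\|\le1/(4r^2)$. Then $\operatorname{Cov}(x)\preceq2r^2I$, and every function $f$ satisfies*

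$$\operatorname{Var}f\le2\sum_V\mathbb E\operatorname{Var}(f\mid\sigma_{-V}).$$

*Proof.* Put $Q\triangleq F+I/(4r^2)$, so that $0\preceq Q\preceq I/(2r^2)$. Replacing $F$ by $Q$ only modifies the factors $\rho_V$. Let $\varphi\triangleq Q^{1/2}x+g$, with $g$ an independent standard Gaussian vector.

Given $\varphi$, the quadratic term cancels and the blocks are independent. Thus $\operatorname{Cov}(x\mid\varphi)\preceq r^2I$. The negative log density of $\varphi$ has Hessian

$$I-Q^{1/2}\operatorname{Cov}(x\mid\varphi)Q^{1/2}\succeq I/2 .$$

The Poincaré inequality for strongly log-concave laws [16], followed by Cauchy–Schwarz, gives

$$\operatorname{Var}\mathbb E[f\mid\varphi]\le2\,\mathbb E\|Q^{1/2}\operatorname{Cov}(x,f\mid\varphi)\|^2\le\mathbb E\operatorname{Var}(f\mid\varphi).$$

Hence $\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f\mid\varphi)$. Taking $f$ linear in $x$ proves the covariance bound. For general $f$, apply the Efron–Stein inequality given $\varphi$, and use $\mathbb E\operatorname{Var}(f\mid\varphi,\sigma_{-V})\le\mathbb E\operatorname{Var}(f\mid\sigma_{-V})$. ∎

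Each $i\in U$ carries two *marks*, $(\mathbf 1\{i\in S\},Z_i)$ and $(\mathbf 1\{i\in S'\},Z_i')$, which are almost surely distinct. Let $\omega$ record $Y$, $U$, and the unordered pair of marks at every $i\in U$. Order each pair by a fixed rule, and let $\sigma_i\in\{\pm1\}$ indicate which mark belongs to the first triple. Then

$$x\triangleq Z_U-Z_U'\quad\text{satisfies}\quad x_i=\sigma_id_i,$$

where the vectors $d_i\in\mathbb R^{2k}$ are determined by $\omega$.

**Lemma 3.** *Given $\omega$, the law of $\sigma$ is proportional to $\exp(-x^\top Kx/4)$, where*

$$K\triangleq\begin{bmatrix}J_{UU}&0\\0&0\end{bmatrix}+\Psi^\top D_{UU}^{-1}\Psi,\qquad \Psi\triangleq[-B_{UU}\ \ I].$$

*If $U$ is scattered, then $K$ is within $\Lambda^{-10}$ in norm of a symmetric matrix that is block diagonal over the components of $U$.*

*Proof.* Fix $U$, and let $\gamma$ be the Gaussian density of $Z_U$ given $Z^0_{U^c}=Y_{U^c}$. By (3), its precision matrix is $K$.

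Given $Y_i$, a mark at $i$ lies in one of two $k$-dimensional affine spaces, according to which output is observed. Let $\lambda_i$ be Lebesgue measure on these spaces, with weight $(\det R_i)^{-1/2}$ on the anomalous one. Given $Y$ and $U$, the two vectors of marks have density proportional to

$$\mathbb P(S)\,\mathbb P(S')\,\mathbf 1\{S\cup S'=U\}\,\gamma(Z_U)\,\gamma(Z_U')$$

with respect to $\prod_{i\in U}\lambda_i\otimes\lambda_i$. Exchanging the marks at one sensor preserves this reference measure, the product of the prior weights, the indicator, and $Z_U+Z'_U$. By the parallelogram identity, $\gamma(Z_U)\gamma(Z_U')$ is a function of $Z_U+Z_U'$ times $\exp(-x^\top Kx/4)$. This proves the first claim.

For the second, replace $J_{UU},B_{UU},D_{UU}$ by their $\flat$ versions. Each changes by at most $\theta$. So does $D_{UU}^{-1}$, because both versions of $D_{UU}$ dominate $I$. Both versions of $\Psi$ have norm at most $2\Gamma$. Hence $K$ changes by at most $9\Gamma^2\theta\le\Lambda^{-10}$. ∎

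### 5.3. The Two Draws Are Close at Every Sensor

To apply Lemma 2 we need the $d_i$ to be moderate, even when the anomalies are very large. Call $\omega$ *good* if $U$ is scattered and $\|d_i\|\le\Lambda^4$ for all $i\in U$.

**Lemma 4.** $\mathbb P(\omega\text{ is good})\ge1-4\alpha$.

*Proof.* Suppose first that (B′) holds. Both outputs of sensor $i$ lie within $\|Z_i^1-Z_i^0\|$ of $Y_i$, and the same is true for the second triple. Since $R_i\succeq I$, Gaussian concentration gives $\max_i\|d_i\|\le C\Gamma\sqrt{\log N}$ except with probability $\alpha$. Lemma 1 completes this case.

Now suppose that (B) holds, and put

$$M\triangleq\begin{bmatrix}J&0\\-B&I\end{bmatrix}.$$

Outside $U$, both nominal outputs equal $Y$. Therefore $M_{UU}x=(MZ-MZ')_U$. By (3), the coordinates of $MZ$ and of $MZ'$ are centered Gaussians of variance at most $2\Gamma^2$. So, except with probability $\alpha$,

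$$\|(M_{UU}x)_i\|\le C\Gamma\sqrt{k\log N}\quad\text{for all }i\in U. \tag{7}$$

Fix $\omega$ with $U$ scattered. Let $A$ be the union of the components that contain a sensor with $\|d_i\|>\Lambda^4$, and let $A'\triangleq U\setminus A$. Suppose that $A\ne\emptyset$. Components have at most $\log N$ sensors, so

$$\|x_A\|^2>\Lambda^8|A|/\log N. \tag{8}$$

Condition (B) says that $J_{VV}\succeq\Gamma^{-2}I$ on each component $V$. Hence $J_{AA}\succeq(\Gamma^{-2}-\theta)I\succeq\Gamma^{-2}I/2$. Inverting the block triangular matrix $M_{AA}$ gives $\|M_{AA}^{-1}\|\le5\Gamma^3$. Also $\|M_{AA'}\|\le\theta$.

Take the inner product of the identity

$$x_A=M_{AA}^{-1}\big((M_{UU}x)_A-M_{AA'}x_{A'}\big)$$

with $x_A/\|x_A\|$. This yields

$$\|x_A\|\le5\Gamma^3\|(M_{UU}x)_A\|+|\langle u,x_{A'}\rangle|, \tag{9}$$

where $u$ is determined by $(\omega,\sigma_A)$ and $\|u\|\le5\Gamma^3\theta\le\Lambda^{-9}$.

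Condition on $\sigma_A$ as well. By Lemma 3, the law of $\sigma_{A'}$ is proportional to

$$\exp\big(-\tfrac14x_{A'}^\top K_{A'A'}x_{A'}+\langle h,x_{A'}\rangle\big),\qquad h\triangleq-\tfrac12K_{A'A}x_A,$$

and $\|h\|\le\Lambda^{-10}\|x_A\|/2$. Every component in $A'$ has $\|x_V\|^2\le s\Lambda^8\le\Lambda^9$. Lemma 2 therefore gives $\operatorname{Cov}(x_{A'})\preceq2\Lambda^9I$. It does so for every value of the field $h$, since a linear term can be absorbed in the factors $\rho_V$.

Thus the log partition function has Hessian at most $2\Lambda^9I$ everywhere. By symmetry, its gradient vanishes at $h=0$. It follows that the conditional mean of $x_{A'}$ has norm at most $2\Lambda^9\|h\|\le\|x_A\|/\Lambda$. It also follows that $x_{A'}$ is sub-Gaussian about this mean, with variance proxy $2\Lambda^9$. Consequently

$$|\langle u,x_{A'}\rangle|\le\|x_A\|/2+1, \tag{10}$$

except with conditional probability $2e^{-\Lambda^9/4}\le\alpha$.

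Together, (7), (9) and (10) give $\|x_A\|^2\le C\Gamma^8k|A|\log N$. For large $C_0$ this contradicts (8). So $\omega$ can fail to be good only if $U$ is not scattered, (7) fails, or (10) fails. These events have total probability at most $4\alpha$. ∎

### 5.4. A Weak Poincaré Inequality

Let $P$ be the transition operator of a block update, and let $\beta(Y)\triangleq\mathbb P(\omega\text{ is not good}\mid Y)$.

**Lemma 5.** *For almost every $Y$, every $[0,1]$-valued function $g$ of $S$, and every $t\ge1$,*

$$\operatorname{Var}_{\mu_Y}(P^tg)\le2|\mathcal V|/t+\beta(Y)/2 .$$

*Proof.* For a $[0,1]$-valued function $f$, we have $\operatorname{Var}_{\mu_Y}f=\frac12\mathbb E[(f(S)-f(S'))^2\mid Y]$. Given $\omega$, the variables $f(S)$ and $f(S')$ have the same law. If $\omega$ is good, Lemmas 2 and 3 apply with $r^2=\Lambda^9$, and give

$$\mathbb E[(f(S)-f(S'))^2\mid\omega]\le4\operatorname{Var}(f(S)\mid\omega)\le8\sum_V\mathbb E\big[\operatorname{Var}(f(S)\mid\omega,\sigma_{-V})\mid\omega\big].$$

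The sum runs over the components of $U$, all of which belong to $\mathcal V$.

Let $P_Vf\triangleq\mathbb E_{\mu_Y}[f\mid S\setminus V]$. The value $P_Vf(S)$ is determined by $(\omega,\sigma_{-V})$, so the term for $V$ is at most $\mathbb E[(f(S)-P_Vf(S))^2\mid\omega]$. Extending the sum to all of $\mathcal V$ and averaging over $\omega$ gives

$$\operatorname{Var}_{\mu_Y}f\le4|\mathcal V|\,\langle f,(I-P)f\rangle_{\mu_Y}+\beta(Y)/2 .$$

The operator $P$ is the average of the orthogonal projections $P_V$, so its spectrum lies in $[0,1]$. For $f=P^tg$, the inner product is at most $\max_{0\le\lambda\le1}\lambda^{2t}(1-\lambda)\le1/(2t)$. ∎

### 5.5. Annealing

Let $\mu_j$ be the law of $S$ given $Y^{(j)}$, and let $\Pi_j$ be the kernel formed by all the updates at level $\tau_j$. Markov kernels contract total variation. Averaging over the added noise therefore gives

$$\mathbb E\,\mathsf{TV}(\nu_Y,\mu_Y)\le\mathbb E\,\mathsf{TV}(\text{prior},\mu_0)+\sum_{j=0}^{m-1}\mathbb E\,\mathsf{TV}(\mu_j\Pi_{j+1},\mu_{j+1}). \tag{11}$$

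Since $S$ is independent of $Z$, the mutual information satisfies

$$I(S;Y^{(0)})\le I(S;Y^{(0)}\mid Z)\le\frac{\mathbb E\|Y-Z^0\|^2}{2(\tau_0-1)}\le\frac{N^{-26}}2 .$$

By Pinsker's inequality, the first term of (11) is at most $N^{-13}$.

Fix $j$, and put $\Delta\triangleq\tau_j-\tau_{j+1}$. Let $\mathbb P$ be the law of $(S,X,Y^{(j)},Y^{(j+1)})$. Let $\mathbb Q$ be the law obtained by replacing $Y^{(j+1)}$ with $Y^{(j)}$ plus fresh $\mathcal N(0,\Delta I)$ noise. Given both data vectors, $S$ has law $\mu_{j+1}$ under $\mathbb P$ and law $\mu_j$ under $\mathbb Q$.

Given $(S,X)$, consider the whitened noise in $Y^{(j)}$ and the vector $(Y^{(j+1)}-Y^{(j)})/\sqrt\Delta$. In an eigenbasis of the noise covariance, they form $nk$ independent pairs of standard Gaussians. The correlation within a pair is $0$ under $\mathbb Q$. Under $\mathbb P$ it is some $\varrho$ with $\varrho^2\le\Delta/\tau_j\le1/(8nk)$.

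For one pair, the second moments of the likelihood ratios in the two directions are $(1-\varrho^2)^{-1}$ and $(1-\varrho^2)(1-4\varrho^2)^{-1/2}$. In each direction, the product over the $nk$ pairs is at most $2$. By Cauchy–Schwarz, every $[0,1]$-valued variable $\psi$ satisfies

$$\mathbb E_{\mathbb P}\psi\le\sqrt{2\,\mathbb E_{\mathbb Q}\psi},\qquad \mathbb E_{\mathbb Q}\psi\le\sqrt{2\,\mathbb E_{\mathbb P}\psi}. \tag{12}$$

Let $g$ be the indicator of the set on which $\mu_j\Pi_{j+1}$ exceeds $\mu_{j+1}$, and put $\psi\triangleq|\Pi_{j+1}g-\mu_{j+1}(g)|$. Then $\mathsf{TV}(\mu_j\Pi_{j+1},\mu_{j+1})\le\mu_j(\psi)$. Lemmas 4 and 5 give $\mathbb E_{\mathbb P}\psi(S)^2\le4\alpha$. Using (12) twice,

$$\mathbb E_{\mathbb P}\,\mu_j(\psi)\le\sqrt{2\,\mathbb E_{\mathbb Q}\,\mu_j(\psi)}=\sqrt{2\,\mathbb E_{\mathbb Q}\psi(S)}\le2\big(\mathbb E_{\mathbb P}\psi(S)\big)^{1/4}\le2(4\alpha)^{1/8}\le3N^{-20}.$$

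Since $m\le N^4$, the right side of (11) is at most $N^{-13}+3N^{-16}\le N^{-12}$. The running time follows from the bounds on $m$, $|\mathcal V|$ and $2^s$ in Section 4.1. This proves Theorem 1. ∎

## 6. CASE STUDY

We apply the results to polarity faults. Let $p$ be a large power of $4$, and set $n=2p$, $k=1$ and $\Sigma=nI$. With $F_p$ the orthogonal Walsh–Hadamard matrix, take

$$H=\frac1{\sqrt2}\begin{bmatrix}I\\F_p\end{bmatrix},\qquad \bar H=-H,\qquad b=0,\qquad R=I .$$

Here $L=2n+2$, so we may take $N=3n$. We have $H^\top H=I$ and $\|H_A\|^2\le\frac12+|A|/(4\sqrt p)$. Hence (A) and (B) hold with $\Gamma=2$. Let $\epsilon_i=\epsilon\triangleq\Lambda^{-64}$, which gives $n/\operatorname{polylog}n$ faults on average.

*Sensor-level tests.* The outputs $Z_i^0$ and $Z_i^1$ have the same marginal law. The marginal likelihood ratios used for isolation in [1] therefore do not depend on the data.

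*Uniform redundancy.* The matrix $F_p$ maps the indicator of a binary subspace of size $\sqrt p$ to the indicator of its orthogonal complement. Some direction of $X$ is thus seen by only $2\sqrt p$ sensors. The network is not redundant against all sets as large as a typical $S$.

*Linear estimation.* The vector $Y$ equals $(1-2\epsilon)HX$ plus uncorrelated white noise of variance $1+2\epsilon(1-\epsilon)n$. Every linear estimator therefore has mean squared error at least $\epsilon np/2$.

*The optimal error.* We have $\operatorname{tr}\mathsf C^*=\frac12\mathbb E\|X-X'\|^2$. With $\xi$ as in the proof of Theorem 2, and $\xi'$ its counterpart for the second triple,

$$\|X-X'\|\le\|\xi\|+\|\xi'\|+\|Z^0-Z'^0\| .$$

When $\omega$ is good, the last term is at most $\Lambda^4\sqrt{|U|}$, and $\mathbb E|U|\le2\epsilon n$. By Lemma 4 and Cauchy–Schwarz, the remaining event contributes $o(1)$. Hence $\operatorname{tr}\mathsf C^*=O(p)$.

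Linear estimators thus lose a factor of at least $n/\operatorname{polylog}n$ in this network. The estimator of Theorem 2 loses a factor of at most $1+1/(3n)$.

## 7. CONCLUSION

For linear Gaussian networks satisfying (A) and either (B) or (B′), with independent anomalies of probability at most $\Lambda^{-64}$, the exponential number of hypotheses does not prevent near-optimal inference. The FC can sample the posterior in polynomial time and match the Bayes isolation error within $1/N$. When $L\le N$, it also matches the Bayes error covariance within a factor $1+1/N$.

The guarantees are averages over data from the model, and the computation is centralized. The exponents have not been optimized and are far from practical. We have not determined whether the logarithmic factor in the anomaly rate can be removed, which would allow a constant fraction of anomalous sensors.

## 8. REFERENCES

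[1] S. Sihag and A. Tajer, "Scalable network parameter estimation in the presence of anomalies," in *Proc. IEEE ICASSP*, 2018.

[2] G. V. Moustakides, G. H. Jajamovich, A. Tajer, and X. Wang, "Joint detection and estimation: Optimum tests and applications," *IEEE Transactions on Information Theory*, vol. 58, no. 7, 2012.

[3] G. E. P. Box and G. C. Tiao, "A Bayesian approach to some outlier problems," *Biometrika*, vol. 55, no. 1, 1968.

[4] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, no. 12, 2005.

[5] T. d'Orsi, G. Novikov, and D. Steurer, "Consistent regression when oblivious outliers overwhelm," in *Proc. ICML*, 2021.

[6] Y. Yang, M. J. Wainwright, and M. I. Jordan, "On the computational complexity of high-dimensional Bayesian variable selection," *Annals of Statistics*, vol. 44, no. 6, 2016.

[7] A. Montanari and Y. Wu, "Provably efficient posterior sampling for sparse linear regression via measure decomposition," arXiv:2406.19550, 2024.

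[8] S. Kumar, P. Sarkar, K. Tian, and Y. Zhu, "Spike-and-slab posterior sampling in high dimensions," arXiv:2503.02798, 2025.

[9] S. Kumar, P. Sarkar, K. Tian, and Y. Zhu, "High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression," arXiv:2609.08873, 2026.

[10] B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu, "Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses," in *Proc. ACM STOC*, 2025.

[11] A. Galanis and D. Štefankovič, "Low-temperature sampling via equilibrium disagreements," arXiv:2611.08416, 2026.

[12] K. Liu, S. Mohanty, A. Rajaraman, and D. X. Wu, "Fast mixing in sparse random Ising models," in *Proc. IEEE FOCS*, 2024.

[13] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *Journal of Functional Analysis*, vol. 276, no. 8, 2019.

[14] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Annals of Mathematics*, vol. 194, no. 2, 2021.

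[15] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, 2015.

[16] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, no. 4, 1976.
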